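# WHY DO THREE ADJUSTMENT REGIMES NEED ONLY ONE PROOF?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much optimization is needed to find the best evidence rate in a randomized experiment with noisy background activity? Anonymous (2026) obtain this rate for a binary history model by solving a constrained two-parameter problem and verifying a matching null in each of three regimes. We prove their full result without solving an optimization problem or taking a derivative. One monotone scalar equation defines a level, and conditional mean scores below that level are raised to it. The identity for the harmonic mean of two numbers then shows that the resulting factor is a likelihood ratio against a null law. The argument is the same for full, partial, and zero adjustment, which correspond to a level above, between, or below the two conditional means. It covers every admissible parameter value, including zero noise, and gives continuity, preservation of the history marginal, and both crossing-time bounds.

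## 1 INTRODUCTION

A recorded history can explain part of a neural response. How much of that part should a sequential test subtract? The central result of Anonymous (2026, Proposition 3) answers this question exactly when history and noise are binary. Depending on the noise and the effect margin, the best test subtracts all, some, or none of the predictable activity.

Their proof, the only earlier one we know, has two stages. The first maximizes expected log growth. It eliminates the adjustment coefficient, splits the range of stakes, solves a stationarity equation on each piece, and examines an endpoint derivative. The second constructs a null law, using a different first-order condition in each regime to check its masses.

We replace both stages by one construction. After a change of sign in the control arm, the response becomes a nonnegative score with conditional values $m\pm\sigma$. We add a nonnegative amount that raises $m$ to $\max(k,m)$, and divide by the mean of the raised score at the null boundary. The level $k$ is chosen so that this divisor equals the harmonic mean of $k-\sigma$ and $k+\sigma$. The reciprocal of the factor then has conditional mean at most one, with equality wherever something was added. These two facts supply the matching null, and Jensen's inequality proves optimality.

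Section 3 states the result and describes the construction. Appendix A is the complete proof. Its only outside tools beyond elementary analysis are Jensen's inequality and Wald's identity.

## 2 RELATED WORK

**The noisy-history frontier.** Betting factors for bounded means and their prediction-adjusted versions are developed by Waudby-Smith & Ramdas (2024) and Karampatziakis et al. (2021). The model and frontier considered here are due to Anonymous (2026). We keep their sign variables, their form of the null, their way of reading its effect from normalization, and their use of Wald's identity. Our contribution is the level equation and the single verification it permits.

**Likelihood ratios as certificates.** A valid factor that is also a likelihood ratio against a null law is log-optimal (Grünwald et al., 2024; Larsson et al., 2025). This principle checks a candidate but does not produce one, and we include its one-line proof. For a single bounded mean, Honda & Takemura (2010, Theorem 5 and its proof) use a reciprocal-moment condition and complete a reweighted law with mass at an endpoint. Here that completion is made within each history–assignment cell.

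**Raising payoffs to a common level.** Allocations of the form $(k-m)_+$ are known as water-filling (Cover & Thomas, 2006). Kelly's (1956) horse race with a track take also has a threshold solution, which Long (2026) explains as topping up positions already held through cash. Our construction is of this kind. Because noise remains inside each cell, the quantity it equalizes is a conditional harmonic mean.

## 3 RESPONSE MODEL, EVIDENCE, AND THE FRONTIER

We work within one state group and count its trials, which are independent and identically distributed. An observation consists of a history $H\in\{-1,1\}$, an assignment $A\in\{0,1\}$, and a response $U\in[0,1]$. Put $W=2A-1$. A law $Q$ is *randomized* if $A$ is fair and independent of $H$. Its effect is

$$T_Q=\mathbb E_Q[U\mid A=1]-\mathbb E_Q[U\mid A=0].$$

Every such law arises from potential responses: given $H$, draw $U(0)$ and $U(1)$ from the two arm laws, independently of $A$.

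Fix $\delta\in(-1,1)$. The null class $\mathcal Q_\delta$ contains all randomized laws with $T_Q\le\delta$, whatever their history marginal. A factor $f(H,A,U)\ge0$ is *valid* if $\mathbb E_Qf\le1$ throughout $\mathcal Q_\delta$.

The alternative $P$ has independent fair signs $H,W,R$, with $R$ unobserved, and

$$U=\frac{1+hH+\sigma R+TW}{2},\qquad h,\sigma\ge0,\quad h+\sigma+|T|<1,\quad T>\delta. \tag{1}$$

Its information rate is $I_H=\sup\{\mathbb E_P\log f: f\text{ valid}\}$. Set $d=1+\delta$, $\Delta=T-\delta$, and $L=d+h$.

### 3.1 The frontier holds against every bounded randomized null

A stake $\lambda$ and an adjustment $r$ define

$$f_{\lambda,r}=1+\lambda\{W(2U-1-rH)-\delta\}.$$

Call the pair *feasible* if $0\le r\le h$ and $0\le\lambda\le1/(d+r)$. Its growth rate is

$$J(\lambda,r)=\mathbb E_P\log f_{\lambda,r}=\frac14\sum_{x,y\in\{-1,1\}}\log\{1+\lambda[\Delta+(h-r)x+\sigma y]\}.$$

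**Proposition 1 (Sharp frontier; Anonymous, 2026, Proposition 3)** *In model (1), let*

$$(\lambda^*,r^*)=\begin{cases}(\Delta/(\sigma^2-\Delta^2),\,h), & \sigma^2\ge\Delta(L+\Delta),\\ (1/d,\,0), & \Delta\ge h,\quad \sigma^2\le(\Delta-h)(d+\Delta-h),\\ (1/t_p,\,t_p-d), & \text{otherwise},\end{cases} \tag{2}$$

*where $t_p=\{3(L-\Delta)+\sqrt{(L-\Delta)^2+8\sigma^2}\}/4$. Write $f^*=f_{\lambda^*,r^*}$.*

1. *The pair in (2) is feasible and depends continuously on the parameters. The factor $f^*$ is valid.*
2. *The information rate satisfies*
$$I_H=J(\lambda^*,r^*)=\min_{Q\in\mathcal Q_\delta}D(P\|Q)>0.$$
*A minimizer $Q^*$ has effect $\delta$, the same law of $(H,A)$ as $P$, and $dP/dQ^*=f^*$.*
3. *For $a\in(0,1)$ and $\ell=\log(1/a)$, let $\tau_\ell$ be the first time the running sum of $\log f^*$ reaches $\ell$. If $u^*$ is the maximum of $\log f^*$ on the support of $P$, then*
$$\frac{\ell}{I_H}\le\mathbb E_P\tau_\ell\le\frac{\ell+u^*}{I_H}.$$

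Anonymous (2026) also express $I_H$ as a maximum over nonnegative factors $1+\lambda(2WU-\delta)+b_HW$ with $\lambda\ge0$. Such a factor has expectation $1+\lambda(T_Q-\delta)$ and is therefore valid. The class contains $f^*$, with $b_H=-\lambda^*(1+r^*H)$. Proposition 1 thus identifies all of their descriptions of $I_H$ in this family without using their duality theorem.

### 3.2 One level produces the factor and its null

The score $V=1+W(2U-1)$ equals $2U$ under treatment and $2(1-U)$ under control. Its mean is $d$ at the null boundary. Under $P$, given $(H,A)$, it takes the values $m\pm\sigma$ with equal probability, where $m=d+\Delta+hWH$. Define $k>0$ and the factor by

$$\boxed{\;k-\frac{\sigma^2}{k}=d+\mathbb E_P(k-m)_+,\qquad f=\frac{V+(k-m)_+}{k-\sigma^2/k}.\;} \tag{3}$$

The right side of the level equation is the boundary-null mean of the numerator, so $f$ is valid. The left side is the harmonic mean of $k\pm\sigma$, so reweighting $P$ by $1/f$ preserves the mass of every raised cell. Other cells can only lose mass. In those cells $f$ vanishes at $V=0$, and the lost mass can be placed there.

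For example, take $(h,\sigma,\delta,\Delta)=(0.3,0.3,0,0.25)$. The conditional means are $0.95$ and $1.55$, the level is $k=1.2$, and the divisor is $1.125$. In a cell with the lower mean, $f$ equals $4/5$ or $4/3$, and the reweighted probabilities $5/8$ and $3/8$ sum to one. In a cell with the higher mean, they are $9/20$ and $45/148$, leaving $91/370$ for $V=0$. The resulting conditional means of $V$ are $0.875$ and $1.125$, whose average is $d=1$.

## 4 FROM THE LEVEL TO RATES AND BUDGETS

The construction has three short consequences, proved in Appendix B. None is needed for Proposition 1. First, the optimizer can be written without regime conditions:

$$\frac1{\lambda^*}=\max\Big\{d,\;t_p,\;\frac{\sigma^2}{\Delta}-\Delta\Big\},\qquad r^*=\min\Big\{h,\;\frac1{\lambda^*}-d\Big\}. \tag{4}$$

Second, both branches of the noise–margin limit of Anonymous (2026) follow together. With $h$ and $\delta$ fixed,

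$$\frac{I_H}{\Delta}\longrightarrow\frac1{t_0}-\frac{\gamma}{2t_0^2},\qquad t_0=\max(L,\gamma),\qquad\text{as }\Delta\downarrow0,\quad\frac{\sigma^2}{\Delta}\to\gamma<\infty. \tag{5}$$

Third, the matching null gives their budget bound for arbitrary procedures, through the usual change of measure (Kaufmann et al., 2016). Here $\mathrm{kl}$ denotes binary relative entropy.

**Proposition 2 (A budget bound for every procedure)** *Suppose a procedure answers "above threshold" with probability at most $a$ under each law in $\mathcal Q_\delta$, and with probability at least $1-\beta>a$ under $P$. Its stopping time $N$ satisfies $I_H\,\mathbb E_PN\ge\mathrm{kl}(1-\beta,a)$.*

## 5 DISCUSSION

The three regimes describe which cells are raised. Raising all cells removes the history term, raising only the lower cells shrinks it, and raising none leaves it intact. Optimality is established before these possibilities are distinguished. They are needed only to write the solution of (3) in the form (2).

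The argument also shows where the binary model is used. Two-point noise makes the harmonic mean explicit. Symmetric binary history makes the added amount a function of $WH$, which is a fair sign under every randomized law. For a general history, the expected addition can depend on the unknown history marginal, so we make no claim that (3) solves the general finite-history program.

## AI USE STATEMENT

A large language model developed the argument and wrote this paper. The proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

All definitions appear in Section 3, and all proofs are in Appendices A and B. No claim depends on numerical computation.

## A THE LEVEL, THE MATCHING NULL, AND THE FRONTIER

Put $X=WH$, $V=1+W(2U-1)\in[0,2]$, and $m=d+\Delta+hX$. Given $A$, the variables $U$ and $V$ determine each other. Every randomized law has $\mathbb E_QV=1+T_Q$ and $\mathbb E_QX=0$. Under $P$ we have $V=m+\sigma Y$, where $Y=WR$ is a fair sign independent of $(H,A)$. The bound in (1) gives $m>\sigma$.

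### A.1 The level defines a valid factor

For $x>0$, let

$$\varphi(x)=\mathbb E_P\min(x,m)-\frac{\sigma^2}{x}-d.$$

This function is continuous, is negative for $x<d$, and increases to $\Delta>0$, strictly so while it is below $\Delta$. It therefore has a unique zero $k$, and $\varphi(x)$ has the sign of $x-k$.

Set $c=(k-m)_+$ and $\bar c=\mathbb E_Pc$. Since $\min(k,m)=k-c$, the equation $\varphi(k)=0$ allows us to define

$$t=k-\frac{\sigma^2}{k}=d+\bar c>0,\qquad f=\frac{V+c}{t}\ge0.$$

As a function of the sign $X$, the addition has the form $c=\bar c-rX$. Changing $X$ from $-1$ to $1$ lowers $c$ by an amount in $[0,2h]$ and leaves it nonnegative, so $0\le r\le\min(h,\bar c)$. With $\lambda=1/t$, the pair $(\lambda,r)$ is thus feasible, and $f=1+\lambda(V-d-rX)=f_{\lambda,r}$. Consequently,

$$\mathbb E_Qf=1+\lambda(T_Q-\delta)\quad\text{for every randomized }Q. \tag{6}$$

In particular, $f$ is valid.

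### A.2 A harmonic mean gives the matching null

Under $P$, we have $tf=M+\sigma Y>0$, where $M=\max(k,m)$. Hence

$$\rho:=\mathbb E_P\Big[\frac1f\,\Big|\,H,A\Big]=\frac t2\Big(\frac1{M+\sigma}+\frac1{M-\sigma}\Big)=\frac{k-\sigma^2/k}{M-\sigma^2/M}\le1,$$

because $x-\sigma^2/x$ increases with $x>0$. If $\rho<1$, then $M>k$, and so $c=0$.

Let $Q^*$ have the same law of $(H,A)$ as $P$. Given $(H,A)$, assign each value of $V$ possible under $P$ its conditional probability divided by $f$, and put the remaining mass $1-\rho$ at $V=0$. This defines a randomized law. Wherever the remaining mass is positive, it sits at a point with $V=c=0$, where $f=0$. Therefore

$$f\,dQ^*=dP.$$

It follows that $\mathbb E_{Q^*}f=1$, so (6) gives $T_{Q^*}=\delta$. It also follows that $D(P\|Q^*)=\mathbb E_P\log f$, which is positive because $Q^*\ne P$.

Now take any valid $g$ and any $Q\in\mathcal Q_\delta$ with $D(P\|Q)<\infty$. Summing over the finitely many atoms $z$ of $P$, Jensen's inequality gives

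$$\mathbb E_P\log g-D(P\|Q)=\sum_zP\{z\}\log\frac{g(z)Q\{z\}}{P\{z\}}\le\log\mathbb E_Qg\le0.$$

The choice $Q=Q^*$ shows that $f$ maximizes growth. The choice $g=f$ shows that $Q^*$ minimizes divergence. Thus $I_H=J(\lambda,r)=D(P\|Q^*)=\min_{Q\in\mathcal Q_\delta}D(P\|Q)$.

### A.3 The position of the level gives the closed form

It remains to evaluate $(\lambda,r)$. The two values of $m$ are $m_-=d+\Delta-h$ and $m_+=L+\Delta$.

**Full adjustment.** The condition $k\ge m_+$ is equivalent to $\varphi(m_+)=\Delta-\sigma^2/m_+\le0$, the first condition in (2). Here $c=k-m$, so $r=h$. The equation $\varphi(k)=0$ gives $k=\sigma^2/\Delta$, and hence $t=\sigma^2/\Delta-\Delta$.

**Zero adjustment.** The condition $k\le m_-$ is equivalent to $\varphi(m_-)=\Delta-h-\sigma^2/m_-\ge0$, the second condition in (2). Here $c=0$, so $r=0$ and $t=d$.

**Partial adjustment.** Otherwise $m_-<k<m_+$. Then $c$ vanishes at $X=1$, so $r=\bar c=t-d$. With $B=L-\Delta$, the equation $\varphi(k)=0$ reads $\sigma^2/k=(k-B)/2$. Since $k>0$,

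$$k=\frac{B+\sqrt{B^2+8\sigma^2}}2,\qquad t=\frac{k+B}2=t_p.$$

Thus $(\lambda,r)=(\lambda^*,r^*)$ and $f=f^*$. For fixed $0<x<k<y$, the inequalities $\varphi(x)<0<\varphi(y)$ persist under small changes of the parameters. So $k$ is continuous in the parameters, and so are $r$ and $\lambda$. This proves parts 1 and 2.

### A.4 Truncation bounds the crossing time

Let $S_n$ be the sum of $\log f^*$ over the first $n$ trials. Under $P$, its increments are independent, identically distributed, and bounded, with mean $I_H>0$. Wald's identity (Wald, 1944) states that $\mathbb E_PS_N=I_H\,\mathbb E_PN$ for every stopping time $N$ of finite mean.

We use the standard truncation argument of renewal theory. The sum is below $\ell$ before $\tau_\ell$, so

$$I_H\,\mathbb E_P(\tau_\ell\wedge n)=\mathbb E_PS_{\tau_\ell\wedge n}\le\ell+u^*.$$

Letting $n\to\infty$ proves the upper bound and shows that $\tau_\ell$ has finite mean. Wald's identity now applies to $\tau_\ell$ itself and gives $I_H\,\mathbb E_P\tau_\ell=\mathbb E_PS_{\tau_\ell}\ge\ell$. This completes the proof of Proposition 1. ∎

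## B CONSEQUENCES FOR RATES AND BUDGETS

### B.1 One formula and the noise–margin limit

Averaging over the two values of $m$ turns $\varphi(k)=0$ into

$$\frac{\sigma^2}{k}=\min\Big\{k-d,\;\frac{k-B}2,\;\Delta\Big\}.$$

The first entry gives $t\ge d$. The second gives $k\ge(B+\sqrt{B^2+8\sigma^2})/2$ and then $t\ge(k+B)/2\ge t_p$. The third gives $t\ge k-\Delta\ge\sigma^2/\Delta-\Delta$. Appendix A.3 shows that one of these three lower bounds is attained, and that equality holds in $r\le\min(h,t-d)$. This proves (4).

In the limit (5), Equation (4) gives $t\to t_0$. Since $t\ge t_p\ge L-\Delta$, it also gives $0\le h-r\le\Delta$. The variable $\xi=\Delta+(h-r)X+\sigma Y$ therefore has mean $\Delta$, second moment $\sigma^2+O(\Delta^2)$, and absolute value $O(\sqrt\Delta)$. Expanding the logarithm yields

$$I_H=\mathbb E_P\log(1+\xi/t)=\frac\Delta t-\frac{\sigma^2}{2t^2}+O(\Delta^{3/2}),$$

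which proves (5). ∎

### B.2 The budget bound

We may assume $\mathbb E_PN<\infty$. Write $P$ and $Q^*$ also for the laws of the whole experiment, including any independent randomization by the procedure. Let $F\subseteq\{N<\infty\}$ be an event determined at time $N$. Applying $dP=f^*\,dQ^*$ trial by trial on each $F\cap\{N=n\}$ and summing gives $Q^*(F)\ge\mathbb E_P[\mathbf 1_Fe^{-S_N}]$. By Jensen's inequality,

$$\mathbb E_P[\mathbf 1_FS_N]\ge P(F)\log\frac{P(F)}{Q^*(F)},$$

with the right side read as zero when $P(F)=0$.

Let $C$ be the event of an above-threshold answer. Add these inequalities for $F=C$ and $F=\{N<\infty\}\setminus C$, and apply Wald's identity:

$$I_H\,\mathbb E_PN\ge\mathrm{kl}\big(P(C),Q^*(C)\big)\ge\mathrm{kl}(1-\beta,a).$$

The last step uses $P(C)\ge1-\beta>a\ge Q^*(C)$. This proves Proposition 2. ∎
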